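# A Short Proof of the Risk Bound for Functional Classification with Crowdsourced Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Yi and Cao bound the truncated Kullback–Leibler risk of their annotated functional deep neural network (`afDNN`) by a nonparametric rate plus a term measuring annotator error. We give an elementary, self-contained proof. One trace inequality removes the penalty, one exponential moment controls the sampling error, and Taylor polynomials on a graded grid control the approximation error. The proof reaches the exponent that is minimax for Hölder classes and replaces the annotator term by its square. Its constants do not depend on the penalty level or the number of annotators. The printed statement needs a sign correction and some conventions made explicit, and we show why it fails without them.

*Key words and phrases:* Confusion matrix, Convergence rate, Functional data, Neural network, Noisy labels.

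## 1. Introduction

Medical images are often labeled by several readers who disagree, and the correct diagnosis may never be recorded. For such data, Wang, Yi and Cao (to appear), henceforth WYC, feed the projection scores of each image to a sparse network. They fit the network together with one confusion matrix (CM) per reader, using cross-entropy with a trace penalty. Their main result, Theorem 1, bounds the risk for the unobserved true label by $n^{-\theta}\log^3 n$ plus a trace term.

The objective has several awkward features. The logarithmic loss is unbounded, the CMs are estimated, the labels of one image are dependent, and the penalty need not be small. This article shows that none of them calls for empirical process theory.

### 1.1. Related work

With perfect annotators the problem becomes that of Wang and Cao (2024), who build on Bos and Schmidt-Hieber (2022). The latter prove an oracle inequality by an empirical process analysis of truncated log-likelihood ratios. The simplest treatment of clean labels that we know is that of Yara and Terada (2024). They work in Hellinger distance, using localized bracketing entropy integrals and a bounded likelihood ratio. These last two papers take inputs in the unit cube. For crowdsourced labels, Ibrahim et al. (2023) study cross-entropy minimization under different identifiability conditions.

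Our ingredients have known sources.

- The trace inequality is Lemma 1 of Tanno et al. (2019), who credit Sukhbaatar et al. (2014).
- The exponential moment argument goes back to Barron and Cover (1991); see also Kolaczyk and Nowak (2004). Its use with upper brackets follows Wong and Shen (1995) and Zhang (2006).
- Approximate multiplication and local Taylor polynomials in ReLU networks are due to Yarotsky (2017).
- Rounding the weights and propagating errors through a composition follow Schmidt-Hieber (2020).

We prove the versions that we use.

### 1.2. Contributions

The simplification has three parts. First, we bound the error of the fitted *noisy* label distribution, one annotator at a time, by an inequality valid for every estimator. It needs no truncation, symmetrization, chaining or peeling, and dependence between annotators plays no role. Second, we return to the true labels by the triangle inequality in $\ell_1$, which also squares the annotator term. Third, one short approximation lemma handles the Hölder components, the logarithm that inverts the softmax, and unbounded scores.

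Sections 2 and 3 describe the model and the estimator. Section 4 states the theorem and compares it with the printed version, and Section 5 is a discussion. Complete proofs are in the Supplementary Material that follows the references.

## 2. Notation and framework

Let $X$ be a random function on $[0,1]^d$ with projection scores $\xi_1,\xi_2,\dots$, and put $\boldsymbol\xi_J=(\xi_1,\dots,\xi_J)$. Its label $Y$ lies in $[K]=\{1,\dots,K\}$, with $K$ fixed. Write
$$f^\circledast_k=\mathbb P(Y=k\mid X),\qquad f^*_k=\mathbb P(Y=k\mid\boldsymbol\xi_J).$$

Let $\mathcal A$ be the set of nonnegative $K\times K$ matrices whose columns sum to one. Annotator $r\in[R]$ has a CM $A^{*(r)}\in\mathcal A$ and reports a label $\widetilde Y^{(r)}$ with conditional distribution
$$p^{(r)}=A^{*(r)}f^\circledast$$
given $X$. We observe $n\ge2$ independent copies of $(X,\widetilde Y^{(1)},\dots,\widetilde Y^{(R)})$.

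For a fixed $C_0\ge2$, the risk of an estimator $\widehat f$ is
$$\mathcal R(\widehat f)=\mathbb E\sum_{k=1}^K f_k^\circledast\Big\{C_0\wedge\log\frac{f_k^\circledast}{\widehat f_k}\Big\}.$$
Functions written without an argument are evaluated at a new $X$ independent of the sample. A function of $\boldsymbol\xi_J$ is also regarded as a function of $X$. We write $\mathrm{KL}$ for the untruncated divergence and $\langle z\rangle=1+\|z\|_\infty$.

## 3. Joint estimation of the classifier and confusion matrices

Let $\sigma(x)=x\vee0$, applied coordinatewise. The class $\mathcal D=\mathcal D(L,J,\boldsymbol\gamma,s)$ consists of the maps $x\mapsto\operatorname{softmax}(y_{L+1})$, where
$$y_0=x\in\mathbb R^J,\qquad y_l=\sigma(W_{l-1}y_{l-1}-V_l)\in\mathbb R^{\gamma_l}\quad(l\in[L]),\qquad y_{L+1}=W_Ly_L\in\mathbb R^K.$$
All parameters lie in $[-1,1]$, and at most $s$ are nonzero. Put $w=1+\max(J,K,\gamma_1,\dots,\gamma_L)$.

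The `afDNN` estimator $(\widehat f,\widehat A)$ minimizes
$$\mathcal L_n(f,A)=-\frac1{nR}\sum_{r=1}^R\sum_{i=1}^n\log\big[A^{(r)}f(X_i)\big]_{\widetilde Y_i^{(r)}}+\lambda\sum_{r=1}^R\operatorname{tr}A^{(r)},\qquad\lambda\ge0.$$
Our result applies to any measurable estimator in $\mathcal D\times\mathcal A^R$ such that
$$\mathcal L_n(\widehat f,\widehat A)\le\mathcal L_n(f,A^*)\quad\text{for all }f\in\mathcal D.\tag{3.1}$$
Thus the CMs may be optimized over all of $\mathcal A^R$ or over any subset containing the truth. Define the true and fitted annotator errors by
$$\tau=\frac1R\sum_{r=1}^R\operatorname{tr}(I_K-A^{*(r)}),\qquad\widehat\tau=\frac1R\sum_{r=1}^R\operatorname{tr}(I_K-\widehat A^{(r)}).$$
Both lie in $[0,K]$.

## 4. Theoretical properties

### 4.1. The role of the trace

Assumptions 1–3 below are implied by the assumptions with the same numbers in WYC.

**Assumption 1.** *Almost surely, (a) there is $P\in\mathcal A$ with $\widehat A^{(r)}P=A^{*(r)}$ for all $r$, and (b) each diagonal entry of $R^{-1}\sum_r\widehat A^{(r)}$ is maximal in its row.*

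**Remark 1.** We use this assumption only to obtain $\widehat\tau\le\tau$. It is best understood as restricting where the minimizer is sought. Indeed, swapping two outputs of $\widehat f$ and the matching columns of every $\widehat A^{(r)}$ preserves the cross-entropy, but lowers the trace under strict diagonal dominance. This is why (3.1) allows restricted minimizers as well as unrestricted ones.

### 4.2. The class of conditional probabilities

**Assumption 2.** *For some $\epsilon>0$, almost surely $f_k^\circledast\ge\epsilon$ for all $k$.*

**Assumption 3.** *For some $\rho,C_1>0$ and $J_0\ge1$, we have $\mathbb E|f_k^\circledast-f_k^*|\le C_1J^{-\rho}$ for all $k$ and $J\ge J_0$.*

**Remark 2.** WYC also assume $\mathbb P(f_k^\circledast\le x)\le Cx^{\alpha_k}$. For any $\alpha_k>0$, this follows from Assumption 2 with $C=\epsilon^{-\alpha_k}$. Assumption 3 follows by integrating their tail bound $\mathbb P(|f_k^\circledast-f_k^*|\ge x)\le\zeta(J)\Gamma(x)$.

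As in WYC, for every $J\ge J_0$ each $f_k^*$ has the form
$$f_k^*=g_q\circ\dots\circ g_0(\boldsymbol\xi_J),\qquad g_u:\mathbb R^{d_u}\to\mathbb R^{d_{u+1}},\quad d_0=J,\quad d_{q+1}=1.$$
Each component $g_{uv}$ of $g_u$ depends on $t_u$ coordinates and is locally $\beta_u$-Hölder. The numbers $q,d_1,\dots,d_q,t_u,\beta_u$ may depend on $k$ but not on $J$. The $\beta$-Hölder norm controls the derivatives up to order $m=\lceil\beta\rceil-1$ and the $(\beta-m)$-Hölder seminorms of those of order $m$. Put
$$b_{ku}=\frac{\beta_u^{(k)}}{t_u^{(k)}}\prod_{l>u}(\beta_l^{(k)}\wedge1),\qquad b=\min_{k,u}b_{ku},\qquad\theta_*=\frac{2b}{2b+1}.$$

A bound that is uniform over a class requires uniform control of the local Hölder norms and of the scores. WYC leave this unspecified, and we use the following form.

**Assumption 4** (Uniformity). *There are constants $Q,\mu_1,\mu_2,\dots$ such that (a) for all $B\ge1$, each $g_{uv}$ has $\beta_u$-Hölder norm at most $QB^Q$ on $[-B,B]^{t_u}$, and (b) $\sup_j\mathbb E|\xi_j|^m\le\mu_m$ for all $m$.*

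Let $\mathcal H$ be the class of distributions with this compositional form that satisfy Assumptions 2–4 with given constants.

**Remark 3.** Assumption 4 allows Gaussian and exponential scores, and the proof uses moments only up to a fixed order. It also covers the usual setting of bounded scores and uniform local Hölder norms, after the components are multiplied by smooth cutoffs.

Neither part can simply be deleted. Take $K=2$ and perfect annotators, and let $\xi_1$ be uniform on $2n$ points. Let $f_1^\circledast=g(\xi_1)$, where $g$ smoothly interpolates independent fair choices from $\{1/4,3/4\}$ at those points. A new point is absent from the sample with probability at least $1/2$. By (S1) below, every estimator therefore has risk at least $1/32$ for some $g$. Integer points are compatible with (a), and points in $[0,1]$ are compatible with (b).

### 4.3. Convergence rate

**Theorem 1.** *There are constants $c,C$, depending only on $\mathcal H$ and $C_0$, with the following property. Let $N\ge2$ and $J\ge J_0$, and suppose that*
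$$L\ge c\log N,\qquad\min_l\gamma_l\ge cN,\qquad s\ge c(N\log N+L).\tag{4.1}$$
*Then, for every distribution in $\mathcal H$, every estimator satisfying (3.1) and Assumption 1 obeys*
$$\mathcal R(\widehat f)\le C\Big\{N^{-2b}+J^{-\rho}+\frac{sL\log(nw)}n+\tau^2\Big\}.\tag{4.2}$$

*In particular, let $0<\theta\le\theta_*$ and $N=\lceil n^{\theta/(2b)}\rceil$, and suppose also that*
$$L\lesssim\log n,\qquad J\gtrsim n^{\theta/\rho},\qquad\log w\lesssim\log n,\qquad s\lesssim n^{1-\theta}\log n.\tag{4.3}$$
*Then*
$$\sup_{\mathcal H}\mathcal R(\widehat f)\;\lesssim\;n^{-\theta}\log^3n+\tau^2\;\lesssim\;n^{-\theta}\log^3n+\frac1R\sum_{r=1}^R\operatorname{tr}(I_K-A^{*(r)}).\tag{4.4}$$

Conditions (4.1) and (4.3) are compatible because $\theta\le\theta_*$ means $\theta/(2b)\le1-\theta$.

**Remark 4** (Sign). WYC print the last term as $R^{-1}\sum_r\operatorname{tr}(A^{*(r)}-I_K)=-\tau$. The risk is nonnegative by (S1), so that bound is impossible for large $n$ whenever $\tau>0$. Their Remark 5 explains that poor annotators increase the risk, which agrees with the sign in (4.4).

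**Remark 5** (Exponent). WYC define $\theta$ and the architecture in a supplement of which only the opening was available to us. That opening uses the smoothness indices of Wang and Cao (2024), so we make the comparison with the definitions given there. Bound (4.2) does not depend on this identification.

The exponent of Wang and Cao is
$$\theta=\min_{k,u}\frac{(1+\alpha_k)b_{ku}}{(1+\alpha_k)b_{ku}+1}.$$
It is at most $\theta_*$ when the $\alpha_k$ are capped at one, as in Bos and Schmidt-Hieber (2022). No exponent above $\theta_*$ can hold in general. For $q=0$ and perfect annotators, $n^{-\theta_*}=n^{-2\beta_0/(2\beta_0+t_0)}$ is the minimax rate for squared error (Stone, 1982), and by (S1) the risk dominates a multiple of that error.

**Remark 6** (Architecture). Wang and Cao require $L\lesssim\log n$, $n^{\theta/\rho}\lesssim J\lesssim n^\nu$, widths $\lesssim n^\nu$ and $s\lesssim n^\nu\log n$. Their $\nu$ is at least $1-\theta$, with equality when the $\alpha_k$ share a value at most one. Upper bounds alone permit $s=0$, so lower bounds such as (4.1) must be understood. Networks with widths of order $n^{1-\theta}$ and $s\asymp n^{1-\theta}\log n$ meet both their conditions and ours. For larger $s$, the guarantee is (4.2).

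## 5. Discussion

The confusion matrices enter the proof through three elementary facts. They have only $K^2$ entries each, they contract the Kullback–Leibler divergence, and they move a probability vector by at most $2\operatorname{tr}(I_K-A)$ in $\ell_1$.

The argument also gives a guarantee without Assumption 1, which cannot be checked from data. If a bound $\tau\le\tau_0$ is known, minimize $\mathcal L_n$ subject to $\widehat\tau\le\tau_0$. The same proof then yields (4.2) with $\tau_0^2+\lambda R\tau_0$ in place of $\tau^2$. We have not treated discretely observed images, the subject of Theorem 2 of WYC.

## References

Barron, A. R. and T. M. Cover (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory 37*, 1034–1054.

Bos, T. and J. Schmidt-Hieber (2022). Convergence rates of deep ReLU networks for multiclass classification. *Electronic Journal of Statistics 16*, 2724–2773.

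Ibrahim, S., T. Nguyen, and X. Fu (2023). Deep learning from crowdsourced labels: Coupled cross-entropy minimization, identifiability, and regularization. *arXiv:2306.03288*.

Kolaczyk, E. D. and R. D. Nowak (2004). Multiscale likelihood analysis and complexity penalized estimation. *The Annals of Statistics 32*, 500–527.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics 48*, 1875–1897.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics 10*, 1040–1053.

Sukhbaatar, S., J. Bruna, M. Paluri, L. Bourdev, and R. Fergus (2014). Training convolutional networks with noisy labels. *arXiv:1406.2080*.

Tanno, R., A. Saeedi, S. Sankaranarayanan, D. C. Alexander, and N. Silberman (2019). Learning from noisy labels by regularized estimation of annotator confusion. *Proceedings of CVPR*, 11244–11253.

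Wang, S. and G. Cao (2024). Multiclass classification for multidimensional functional data through deep neural networks. *Electronic Journal of Statistics 18*, 1248–1292.

Wang, S., G. Y. Yi, and G. Cao (to appear). Functional imaging data classification with crowdsourced noisy labels. *Statistica Sinica*, doi:10.5705/ss.202025.0231.

Wong, W. H. and X. Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *The Annals of Statistics 23*, 339–362.

Yara, A. and Y. Terada (2024). Nonparametric logistic regression with deep learning. *arXiv:2401.12482*.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks 94*, 103–114.

Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *The Annals of Statistics 34*, 2180–2210.

---

# Supplementary Material

## S1. Technical proofs

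Constants $C$ may change from line to line. They, and the constants implied by $O(\cdot)$ and $\lesssim$, depend only on $\mathcal H$ and $C_0$.

We first record two comparisons between probability vectors $p$ and $p'$. If $\min_kp_k\ge\epsilon$, then
$$\tfrac14\|p-p'\|_1^2\;\le\;\sum_kp_k\Big\{C_0\wedge\log\frac{p_k}{p'_k}\Big\}\;\le\;\frac{4C_0}\epsilon\|p-p'\|_1^2.\tag{S1}$$
Without any lower bound on $p$,
$$\|p-p'\|_1^2\le4\sum_k\Big(\sqrt{p_k}-\sqrt{p'_k}\Big)^2=8\Big(1-\sum_k\sqrt{p_kp'_k}\Big).\tag{S2}$$

Inequality (S2) is Cauchy–Schwarz. The middle term of (S1) equals $\sum_kp_k\psi(p'_k/p_k)$, where $\psi(x)=\{C_0\wedge(-\log x)\}+x-1$. Both $C_0$ and $-\log x$ are at least $2(1-\sqrt x)$. Hence $\psi(x)\ge(\sqrt x-1)^2$, and (S2) gives the lower bound. For $x\ge1/2$ we have $\psi(x)\le(x-1)^2/x$, and for $x<1/2$ we have $\psi(x)\le C_0$. Hence $\psi(x)\le4C_0(x-1)^2$, which gives the upper bound.

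### S1.1. Sampling error

**Lemma S1.** *Fix an annotator $r$, and write $p=p^{(r)}$ and $Z_i=\widetilde Y_i^{(r)}$. Let $\widehat p$ be any estimator with values in $\{Af:A\in\mathcal A,\ f\in\mathcal D\}$. It may depend on the labels of all annotators. Then*
$$\mathbb E\|p-\widehat p\|_1^2\le\frac4n\,\mathbb E\sum_{i=1}^n\log\frac{p_{Z_i}(X_i)}{\widehat p_{Z_i}(X_i)}+C\,\frac{sL\log(nw)}n.$$

The expectation on the right is well defined, because each summand is at least the integrable variable $\log p_{Z_i}(X_i)$.

*Proof.* Round the entries of $A$ and the parameters of $f$ toward zero to multiples of
$$\delta=\{3(L+1)w^{L+2}n^2\}^{-1},$$
obtaining $A'$ and $f'$. Induction over the layers gives
$$\|y_l\|_\infty\le w^l\langle x\rangle,\qquad\|y_l-y'_l\|_\infty\le l\delta w^l\langle x\rangle.$$
The softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, so
$$\|Af(x)-A'f'(x)\|_\infty\le\|f(x)-f'(x)\|_1+\delta\le\eta(x):=\frac{\langle x\rangle}{wn^2}.$$
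Thus $h=A'f'+\eta$ satisfies $Af\le h\le Af+2\eta$ coordinatewise. Also $\mathbb E\eta\le(1+J\mu_1)/(wn^2)\lesssim n^{-2}$.

A network has at most $(L+1)w^2$ parameters, of which at most $s$ are nonzero. The set $\mathcal U$ of all these functions $h$ therefore satisfies
$$|\mathcal U|\le\{3(L+1)w^2/\delta\}^s(2/\delta)^{K^2},\qquad\log|\mathcal U|\lesssim sL\log(nw).$$

For a fixed nonnegative $h$, define
$$\operatorname{Aff}(h)=\mathbb E_X\sum_k\sqrt{p_kh_k},\qquad S(h)=\frac12\sum_{i=1}^n\log\frac{h_{Z_i}(X_i)}{p_{Z_i}(X_i)}+n\{1-\operatorname{Aff}(h)\}.$$
Independence of the subjects and the inequality $xe^{1-x}\le1$ give
$$\mathbb Ee^{S(h)}=\big\{\operatorname{Aff}(h)\,e^{1-\operatorname{Aff}(h)}\big\}^n\le1.$$
Let $\widehat h\in\mathcal U$ be the function attached to $\widehat p$. By Jensen's inequality,
$$\mathbb ES(\widehat h)\le\log\sum_{h\in\mathcal U}\mathbb Ee^{S(h)}\le\log|\mathcal U|.$$
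Now $\widehat h\ge\widehat p$ and $\operatorname{Aff}(\widehat h)\le\operatorname{Aff}(\widehat p)+\sqrt{2K\,\mathbb E\eta}\le\operatorname{Aff}(\widehat p)+C/n$. Hence
$$n\,\mathbb E\{1-\operatorname{Aff}(\widehat p)\}\le\frac12\,\mathbb E\sum_{i=1}^n\log\frac{p_{Z_i}(X_i)}{\widehat p_{Z_i}(X_i)}+\log|\mathcal U|+C,$$
and (S2) finishes the proof. ∎

### S1.2. Approximation error

In this subsection, networks have an affine output layer and parameters in $[-1,1]$. A *block* is a network with $O(1)$ inputs and outputs, width $O(1)$ and depth $O(\log N)$. An *$N$-network* has $O(1)$ inputs and outputs, width $O(N)$, depth $O(\log N)$ and $O(N\log N)$ nonzero parameters.

The identity $x=\sigma(x)-\sigma(-x)$ lets us compose networks, pad their depth, and move an output bias into a hidden layer. So a sum of $O(N)$ blocks is an $N$-network. Both classes are closed under a bounded number of compositions and parallel combinations.

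Adding two copies of the same identity doubles a number. Therefore affine maps with coefficients of size $N^{O(1)}$ are blocks. So are linear combinations, with such coefficients, of $O(1)$ ReLUs of these maps.

Blocks can also multiply. Let $\Delta(x)=2\sigma(x)-4\sigma(x-\frac12)$. On $[0,1]$, the function
$$x-\sum_{j=1}^m4^{-j}\Delta^{\circ j}(x)$$
is the linear interpolant of $x^2$ at the multiples of $2^{-m}$, since the $j$th term corrects the preceding interpolant at its midpoints. Its error is at most $4^{-m}$, and it is a block when $m=O(\log N)$. Rescaling and using $4xy=|x+y|^2-|x-y|^2$ repeatedly gives the following fact.

> **(M)** For any fixed $a>0$, a block computes the product of $O(1)$ numbers in $[-N^a,N^a]$ with error at most $N^{-a}$.

**Lemma S2.** *Suppose that $g:\mathbb R^t\to\mathbb R$ has $\beta$-Hölder norm at most $QB^Q$ on $[-B,B]^t$ for all $B\ge1$. Then some $N$-network $G$ satisfies*
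$$|G(z)-g(z)|\le C\langle z\rangle^CN^{-\beta/t}\quad\text{for all }z\in\mathbb R^t,$$
*with constants depending only on $t,\beta,Q$.*

*Proof.* Let $M=\lceil N^{1/t}\rceil\ge2$. Take the knots $x_i=i/(M-|i|)$ for $|i|<M$, which span $I=[1-M,M-1]$. They are symmetric about zero, and for $0\le i\le M-2$,
$$\frac1M\le x_{i+1}-x_i=\frac M{(M-i)(M-i-1)}\le\frac{2(1+x_i)^2}M.$$
Let $\phi_i$ be the piecewise linear hat functions of these knots. The products $\Phi_{\mathbf i}(z)=\prod_{j=1}^t\phi_{i_j}(z_j)$ form a partition of unity on $I^t$. Let $T_{\mathbf i}$ be the Taylor polynomial of $g$ of degree $\lceil\beta\rceil-1$ at $x_{\mathbf i}=(x_{i_1},\dots,x_{i_t})$.

If $z\in I^t$ and $\Phi_{\mathbf i}(z)\ne0$, then $\|z-x_{\mathbf i}\|_\infty\le2\langle z\rangle^2/M$. Both points then lie in the cube with $B=2\langle z\rangle^2$. Taylor's theorem gives
$$\Big|g(z)-\sum_{\mathbf i}\Phi_{\mathbf i}(z)T_{\mathbf i}(z)\Big|\le C\langle z\rangle^CM^{-\beta},\qquad z\in I^t.$$

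The sum expands into $O(N)$ products of $O(1)$ factors. Each factor is a constant, a hat function or an affine function. It is computed by a block and is bounded by $N^{O(1)}$ on $I^t$. By (M), each product is computed by a block with error at most $N^{-1-\beta/t}$. Summing these blocks proves the claim on $I^t$.

Finally, precompose with the block that clips each coordinate to $I$. Outside $I^t$ we then have $|G(z)|+|g(z)|\le C\langle z\rangle^C$. There $\langle z\rangle\ge M$, so this is at most $C\langle z\rangle^{C+\beta}M^{-\beta}$. ∎

**Lemma S3.** *If $J\ge J_0$ and (4.1) holds with $c$ large enough, then some nonrandom $f^\circ\in\mathcal D$ satisfies*
$$\mathbb E\,\mathrm{KL}(f^\circledast,f^\circ)\lesssim N^{-2b}+J^{-\rho}.$$

*Proof.* The functions $f_1^*,\dots,f_K^*$ involve at most $\sum_kt_0^{(k)}d_1^{(k)}=O(1)$ scores. Collect these in a vector $z$. By Assumption 4(b), each moment of $\langle z\rangle$ is bounded uniformly over $\mathcal H$ and $J$.

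Fix a smooth, compactly supported function $\ell$ that equals $\log$ on $[\epsilon,1]$. For each $k$, append $g_{q+1}=\ell$ to the composition defining $f_k^*$, with $t_{q+1}=1$ and $\beta_{q+1}=b\vee1$. Apply Lemma S2 to each component of each $g_u$, obtaining $N$-networks $G_u$. Put
$$F_u=g_u\circ\dots\circ g_0,\qquad\widetilde F_u=G_u\circ\dots\circ G_0.$$
Both are bounded by $C\langle z\rangle^C$. Adding and subtracting $g_u(\widetilde F_{u-1})$ gives
$$\|\widetilde F_u-F_u\|_\infty\le C\langle z\rangle^C\Big\{N^{-\beta_u/t_u}+\|\widetilde F_{u-1}-F_{u-1}\|_\infty^{\beta_u\wedge1}\Big\}$$
at every $z$, with the second term absent for $u=0$. By induction and the definition of $b$, the $N$-network $H_k=\widetilde F_{q+1}$ satisfies
$$|H_k-\ell(f_k^*)|\le C\langle z\rangle^CN^{-b}.$$

Let $f^\circ=\operatorname{softmax}(H_1,\dots,H_K)$. Pad it to depth $L$, which costs $O(L)$ parameters, and give zero weights to unused inputs and nodes. By (4.1), $f^\circ\in\mathcal D$.

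Put $e_k=H_k-\log f_k^\circledast$. By Assumption 2, $e_k=H_k-\ell(f_k^\circledast)$. Since $\ell$ is Lipschitz and $|f_k^*-f_k^\circledast|\le1$, Assumption 3 gives
$$\mathbb E\|e\|_\infty^2\lesssim N^{-2b}+J^{-\rho}.$$
Let $\Lambda(v)=\log\sum_kf_k^\circledast\exp(ve_k)$. Its second derivative is a variance of the numbers $e_k$, so it is at most $\|e\|_\infty^2$. Therefore
$$\mathrm{KL}(f^\circledast,f^\circ)=\Lambda(1)-\Lambda(0)-\Lambda'(0)\le\tfrac12\|e\|_\infty^2.\qquad∎$$

### S1.3. Proof of Theorem 1

*Step 1: remove the penalty.* Let $(a_{jk})$ and $(\widehat a_{jk})$ be the averages of the true and fitted CMs. By Assumption 1,
$$a_{jj}=\sum_k\widehat a_{jk}P_{kj}\le\widehat a_{jj}\sum_kP_{kj}=\widehat a_{jj}.$$
Hence $\widehat\tau\le\tau$. Take $f^\circ$ from Lemma S3. By (3.1), the cross-entropy of $(\widehat f,\widehat A)$ minus that of $(f^\circ,A^*)$ is at most $\lambda R(\widehat\tau-\tau)\le0$.

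*Step 2: estimate the noisy label distributions.* Let $D_r=\|A^{*(r)}f^\circledast-\widehat A^{(r)}\widehat f\|_1$. Apply Lemma S1 with $\widehat p=\widehat A^{(r)}\widehat f$, average over $r$, and use Step 1. This gives
$$\frac1R\sum_{r=1}^R\mathbb ED_r^2\le\frac4R\sum_{r=1}^R\mathbb E\,\mathrm{KL}\big(A^{*(r)}f^\circledast,A^{*(r)}f^\circ\big)+C\,\frac{sL\log(nw)}n.$$
By the log-sum inequality, each divergence on the right is at most $\mathrm{KL}(f^\circledast,f^\circ)$. Lemma S3 then yields
$$\frac1R\sum_{r=1}^R\mathbb ED_r^2\lesssim N^{-2b}+J^{-\rho}+\frac{sL\log(nw)}n.\tag{S3}$$

*Step 3: return to the true labels.* For $A\in\mathcal A$, the $k$th column of $A-I_K$ has $\ell_1$ norm $2(1-A_{kk})$. So $\|Av-v\|_1\le2\operatorname{tr}(I_K-A)$ for every probability vector $v$. The triangle inequality, averaged over $r$, gives
$$\|f^\circledast-\widehat f\|_1\le2\tau+\frac1R\sum_{r=1}^RD_r+2\widehat\tau\le4\tau+\frac1R\sum_{r=1}^RD_r.$$
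Squaring and applying (S1),
$$\mathcal R(\widehat f)\le\frac{4C_0}\epsilon\Big(32\tau^2+\frac2R\sum_{r=1}^R\mathbb ED_r^2\Big).$$
Together with (S3), this proves (4.2).

Under (4.3), the first two terms of (4.2) are $O(n^{-\theta})$ and the third is $O(n^{-\theta}\log^3n)$, with constants now also depending on those in (4.3). Since $\tau^2\le K\tau$, (4.4) follows. ∎
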